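# An Approximation Scheme for Least Expected Time Paths of Bounded Sensitivity in Stochastic, Time-Varying Networks

Claude

*Autonomous unpublished manuscript*

*We study the choice of a fixed route in a network whose arc travel times are integer-valued random variables with distributions that depend on the time of entry. Minimizing the expected trip time is NP-hard. Define the sensitivity of a path as the product, over its arcs, of one plus the largest rate at which the arc's travel time distribution changes. We give a deterministic algorithm that, for every origin and departure time, comes within a factor $1+\varepsilon$ of the best path of sensitivity at most $L$. Cycles and non-FIFO arcs are allowed. The running time is a fixed polynomial in the input size times $K^{O((L/\varepsilon)\log^3(2L/\varepsilon))}$, where $K$ is twice the smaller of the congestion ratio and the length of the peak period. Whenever some optimal path has bounded sensitivity, this gives in polynomial time both a path and a lower bound within any fixed relative error. Under the Gap Exponential Time Hypothesis, the exponent of $K$ is optimal up to its logarithmic factor.*

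---

Some routes must be fixed before the trip begins, as when a shipment needs a permit for its itinerary. During a peak period, a random delay early in such a trip changes the conditions met on every later arc. The best continuation from a node then depends on the whole distribution of the arrival time there. This is what makes an a priori least expected time (LET) path hard to find in a stochastic, time-varying (STV) network.

The problem goes back to HALL (1986). WELLMAN, FORD, and LARSON (1995) solved it by stochastic dominance under a first in first out (FIFO) condition. MILLER-HOOKS and MAHMASSANI (2000) gave two procedures for general networks. Their expected value (EV) algorithm is exact, but it keeps every nondominated label and has a nonpolynomial worst case. Their expected lower bound (ELB) algorithm is polynomial, but it solves the adaptive problem and comes with no guarantee on the gap to the a priori optimum.

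PRETOLANI (2000) solved the adaptive problem in linear time and proved the a priori problem NP-hard. Later methods for the latter use path ranking (NIELSEN, ANDERSEN, and PRETOLANI, 2014), Lagrangian relaxation (YANG and ZHOU, 2014), and pruning (PRAKASH, 2018). To our knowledge, none combines a polynomial running time with a guarantee of near-optimality.

The closest approximation schemes are those of LI and DESHPANDE (2011) and LI and YUAN (2013). They maximize, up to an additive error, the expectation of a bounded Lipschitz utility of the path length when distributions do not vary with time. Both rely on the length being a sum of independent terms whose order is irrelevant, which fails in STV networks. In deterministic time-dependent networks, bounds on the slopes of travel time functions are an established assumption (KONTOGIANNIS, WAGNER, and ZAROLIAGIS, 2015). Sensitivity plays a similar role here.

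The main contribution of this paper is the smoothed expected value (SEV) algorithm, with the guarantee and running time stated in the abstract (Propositions 6 and 7). Suppose that some LET path has sensitivity at most a constant $L$. Then the algorithm replaces the nonpolynomial bound of the EV algorithm by a polynomial one, at the price of a factor $1+\varepsilon$. It also gives a lower bound within that factor, which the ELB algorithm does not. If the congestion ratio is bounded too, the degree of the polynomial does not depend on $L$ or $\varepsilon$, and the number of labels per node does not depend on the size of the network.

Section 1 presents the algorithm and Section 2 the lower bound. Section 3 shows that the running time is nearly optimal under the Gap Exponential Time Hypothesis (Gap-ETH). Section 4 concludes.

## 1. APPROXIMATE LEAST EXPECTED TIME PATHS

### 1.1 Problem Definition and Notation

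Let $G$ be a directed network with $v$ nodes and destination $N$. A vehicle entering arc $a$ at an integer time $t\ge0$ needs a positive integer random time $\tau_a(t)$, with mean $\mu_a(t)$. Given the entry time, this travel time is independent of the past. Waiting is not allowed. The distributions do not change after the end $I\ge1$ of the peak period.

This is the model of Miller-Hooks and Mahmassani, with travel times taken to be whole multiples of the time step. The input lists the distributions for $t=0,\dots,I$, with rational probabilities. Its length is $|G|$, and its largest travel time is $\tau_{\max}$.

Paths may repeat nodes and arcs, and sums and products over a path count repetitions. Let $\lambda_p(t)$ be the expected time of path $p$ for departure time $t$, and put $n=I+v$. The peak period is over after $I$ arcs, so later cycles can be deleted without increasing the expected time. Paths of at most $n$ arcs therefore suffice.

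The *slope* of arc $a$ and the *sensitivity* of path $p$ are

$$w_a=\max_t\sum_{x\ge1}\bigl|\Pr\{\tau_a(t+1)\ge x\}-\Pr\{\tau_a(t)\ge x\}\bigr|,\qquad L(p)=\prod_{a\in p}(1+w_a).$$

The sum is the Wasserstein distance between consecutive distributions. For a deterministic arc, $w_a$ is the largest absolute slope of its travel time function. Write $\operatorname{Lip}f=\sup_x|f(x+1)-f(x)|$. Summation by parts gives

$$|\mathrm Ef(\tau_a(t))-\mathrm Ef(\tau_a(t'))|\le w_a\,|t-t'|\operatorname{Lip}f.\tag{1}$$

The *congestion ratio* is $\kappa=\max_{a,t,t'}\mu_a(t)/\mu_a(t')$, and $K=2\min\{\kappa,I\}$.

Given rational $L\ge1$ and $0<\varepsilon\le1$, we seek, for each origin and departure time, a path to $N$ whose expected time is at most $1+\varepsilon$ times that of every path $p$ with $L(p)\le L$. Departure times are treated one at a time. The numbers $w_a$ and $\kappa$ are used only as upper bounds, so we may shift time, assume departure at 0, and write $\lambda_p=\lambda_p(0)$.

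### 1.2 Solution Approach

Like the EV algorithm, the SEV algorithm builds paths backward from $N$ and computes their labels exactly. It differs in two ways. It treats two labels as interchangeable when they nearly agree after smoothing. It also extends paths by whole blocks of arcs, so that the number of interchanges does not grow with the network.

Several ingredients are borrowed. Keeping one label per cell of a grid is standard in multiobjective optimization (HANSEN, 1980; PAPADIMITRIOU and YANNAKAKIS, 2000). Handling heavy elements singly and light ones through an additive signature follows Li and Yuan (2013). Smoothing a value function is a standard device in the error analysis of Bellman equations (KRYLOV, 2000). Proposition 5 uses unbiased rounding in the manner of RAGHAVAN and THOMPSON (1987).

Let $\sigma$ be the largest power of $1/2$ with $\sigma\le2^{-12}\varepsilon/L$, and set

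$$d=12\log_2(1/\sigma),\qquad\beta=\sigma^3,\qquad\eta=\sigma^{18},\qquad h=\sigma/50.$$

Then $2^{-d}=\sigma^{12}$ and $24(d+2)\sigma\le1$.

**Scale and truncation.** The algorithm tries several integers $B$ as estimates of the trip time. For a given $B$, let $H=\min\{I,\lceil8\kappa B/\varepsilon\rceil\}$. The *truncated network* uses the distributions of time $H$ at all later times. Let $\lambda'_p$ denote expected time in that network.

PROPOSITION 1. *If the smaller of $\lambda_p$ and $\lambda'_p$ is at most $B$, then the larger is at most $1+\varepsilon/8$ times the smaller.*

*Proof.* We may assume $H<I$. Let $\lambda$ be the smaller value. Give the two trips the same travel times until an arc is entered after time $H$. By Markov's inequality, this happens with probability at most $\lambda/H$. In either network, the expected remaining time then lies between 0 and $\sum_{a\in p}\max_t\mu_a(t)\le\kappa\lambda$. Hence $|\lambda_p-\lambda'_p|\le\kappa\lambda^2/H\le\varepsilon\lambda/8$. □

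**Labels and smoothing.** We work in the truncated network, with a clock $y=t+B$ that starts at $B$. Let $\tau_a[y]$ and $\mu_a[y]$ be the travel time and its mean when the clock shows $y$. Their dependence on $y$ stops at $R=B+H$.

All functions $f$ below are Lipschitz functions on the integers $y\ge B$, extended to real $y\ge B$ by linear interpolation. Put

$$\|f\|=\sup_{y\ge B}|f(y)|/y,\qquad T_af(y)=\mathrm Ef(y+\tau_a[y])\quad(y\text{ an integer}).$$

For a path $q=a_1\cdots a_m$, let $T_q=T_{a_1}\cdots T_{a_m}$. Applying $T_q$ to the identity function gives $V_q$, the expected clock reading at the end of $q$. The *label* of $q$ is $U_q(y)=V_q(y)-y$. It is nonnegative, it is constant on $[R,\infty)$, and $U_q(B)=\lambda'_q$.

The *weight* of an arc is $\omega_a=w_a+\mu_a(0)/B$, and $\omega(q)=\sum_{a\in q}\omega_a$.

Let $Z$ be 1 plus the sum of $d+2$ independent variables, each uniform on $[0,\sigma/(d+2)]$. Thus $1\le Z\le1+\sigma$. The smoothing of $f$ is

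$$Sf(y)=\mathrm Ef(Zy)\qquad(y\ge B\text{ real}).$$

When $T_a$, $\operatorname{Lip}$ or $\|\cdot\|$ is applied to $Sf$, only its values at integers are used.

PROPOSITION 2. *For every arc $a$ and function $f$:*

(a) $\operatorname{Lip}(T_af)\le(1+w_a)\operatorname{Lip}f$;

(b) $\|T_af-f\|\le\omega_a\operatorname{Lip}f$;

(c) $|Sf(y)-f(y)|\le\sigma y\operatorname{Lip}f$ *and* $|Sf(y)|\le2y\|f\|$;

(d) $\|ST_af-T_aSf\|\le2\sigma\omega_a\operatorname{Lip}f$.

*Proof.* Part (a) follows from (1) and the triangle inequality. Inequality (1) also gives $\mu_a[y]\le\mu_a(0)+w_a(y-B)\le\omega_ay$, which proves (b). Part (c) follows from the range of $Z$.

For (d), fix an integer $y$ and a value $z$ of $Z$. Round $zy$ at random to an adjacent integer $\tilde y$ so that $\mathrm E\tilde y=zy$. Then $\tilde y\ge y$. Because travel times are integers, linear interpolation gives

$$(T_af)(zy)=\mathrm Ef(\tilde y+\tau_a[\tilde y]),\qquad\mathrm Ef(zy+\tau_a[y])=\mathrm Ef(\tilde y+\tau_a[y]).$$

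By (1), these two numbers differ by at most $w_a\sigma y\operatorname{Lip}f$. The second differs from $\mathrm Ef(z(y+\tau_a[y]))$ by at most $\sigma\mu_a[y]\operatorname{Lip}f$. Each bound is at most $\sigma\omega_ay\operatorname{Lip}f$. Averaging over $z$ proves (d). □

Applying (a) and (b) arc by arc gives

$$\operatorname{Lip}(T_qf)\le L(q)\operatorname{Lip}f,\qquad\|T_qf-f\|\le\omega(q)L(q)\operatorname{Lip}f.\tag{2}$$

**Signatures.** Let $X$ be the least integer with $B(1+h)^X\ge R$. For $0\le x<X$, *cell* $x$ is the interval $[B(1+h)^x,B(1+h)^{x+1}]$. Assign each $y\ge B$ to one cell that contains $\min\{y,R\}$.

Each cell has $d$ equally spaced sample points, including its ends. The *signature* $\operatorname{sg}(f)\in\mathbb R^{Xd}$ lists $Sf(y)/y$ at the sample points of every cell. Let $M_x(f)$ be the largest absolute value among the $d$ entries of cell $x$. The next statement, proved in the Appendix, shows that the signature nearly determines $Sf$.

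PROPOSITION 3. (a) $\operatorname{Lip}(Sf)\le\|f\|/(2\sigma^2)$.

(b) *If $f$ is constant on $[R,\infty)$ and $y$ is assigned to cell $x$, then*

$$|Sf(y)|\le y\bigl(\sigma^{-12}M_x(f)+2\sigma^{12}\|f\|\bigr).$$

**Blocks.** After smoothing, the arcs of a path of small weight act almost additively, whatever their order.

PROPOSITION 4. *If $\omega(\pi)\le2\beta$, then*

$$\Bigl\|ST_\pi f-Sf-S\sum_{a\in\pi}(T_af-f)\Bigr\|\le8\sigma\,\omega(\pi)\operatorname{Lip}f.$$

*Proof.* Let $\pi=a_1\cdots a_m$, $\ell=\operatorname{Lip}f$ and $g_k=T_{a_{k+1}}\cdots T_{a_m}f-f$. By telescoping, the function inside the norm is $\sum_kS(T_{a_k}g_k-g_k)$.

Since $L(\pi)\le e^{2\beta}\le2$, (2) gives $\|g_k\|\le4\beta\ell$ and $\operatorname{Lip}g_k\le3\ell$. By Proposition 3(a), $\operatorname{Lip}(Sg_k)\le2\sigma\ell$. Parts (d) and (b) of Proposition 2 now give

$$\|S(T_{a_k}g_k-g_k)\|\le6\sigma\omega_{a_k}\ell+\|T_{a_k}Sg_k-Sg_k\|\le8\sigma\omega_{a_k}\ell.$$

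Summing over $k$ completes the proof. □

It remains to find blocks with a prescribed additive effect. Let $D=Xd+2$. Call $\nu\in\mathbb R^D$ *admissible* if its entries are positive multiples of $1/D$ with sum at most 4. There are $\binom{4D}{D}\le16^D$ admissible vectors. Write $|z|_\nu^2=\sum_k\nu_kz_k^2$.

PROPOSITION 5. *Let each arc carry a vector $s_a\in\mathbb Q^D$ whose entries are at most $\omega_a$ in absolute value, and let $s(\pi)=\sum_{a\in\pi}s_a$. Fix a node $j$ and an admissible $\nu$. With $\sigma^{-O(D)}|G|^{O(1)}$ arithmetic operations, one can list for every node $i$ at most $\sigma^{-O(D)}$ paths from $i$ to $j$, each of at most $n$ arcs, with the following property. For every path $\pi$ from $i$ to $j$ with at most $n$ arcs and $\omega(\pi)\le\beta$, some listed path $\pi'$ satisfies $|s(\pi')-s(\pi)|_\nu\le\eta\beta$.*

*Proof.* Let $\Delta=\eta^2\beta/16$ and $\Lambda=\{z\in\Delta\mathbb Z^D:\sum_k|z_k|\le2D\beta\}$. Then

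$$|\Lambda|\le2^D\binom{(32\eta^{-2}+1)D}{D}=\sigma^{-O(D)}.$$

Store at most one path $\pi(i,z)$ for each node $i$ and each $z\in\Lambda$. Initially $\pi(j,z)$ is the empty path for every $z$, and nothing else is stored. In each of $n$ rounds, extend every stored path backward by one arc in all possible ways. Then let $\pi(i,z)$ minimize $|s(\cdot)-z|_\nu$ among its previous value and the new paths from $i$. The lists consist of the paths stored at the end.

We claim that if $\pi$ is as in the statement and has $r$ arcs, then from round $r$ onward some $z\in\Lambda$ satisfies

$$|s(\pi(i,z))-z|_\nu^2+|s(\pi)-z|_\nu^2\le8\Delta\,\omega(\pi).\tag{3}$$

The left side never increases from one round to the next, so it suffices to check round $r$. For $r=0$, take $z=0$.

Otherwise write $\pi=a\pi_1$. Let $z_1$ and the stored path $\pi_1'$ satisfy (3) for $\pi_1$ after round $r-1$. Round each entry of $s_a$ at random to an adjacent multiple of $\Delta$, preserving its mean, and add the result to $z_1$ to obtain $z$. Each entry of $z$ has variance at most $\Delta\omega_a$. The cross terms have mean zero, so

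$$\mathrm E\bigl[|s(a\pi_1')-z|_\nu^2+|s(\pi)-z|_\nu^2\bigr]\le8\Delta\,\omega(\pi_1)+2\cdot4\Delta\omega_a=8\Delta\,\omega(\pi).$$

Fix an outcome $z$ that meets this bound. Then $|s(\pi)-z|_\nu\le\beta$. Since every $\nu_k\ge1/D$, the Cauchy–Schwarz inequality gives $\sum_k|s(\pi)_k-z_k|\le D\beta$. Also $\sum_k|s(\pi)_k|\le D\beta$, so $z\in\Lambda$. Round $r$ considers $a\pi_1'$, and the claim follows.

Finally, (3) gives $|s(\pi(i,z))-s(\pi)|_\nu^2\le16\Delta\beta=\eta^2\beta^2$. □

### 1.3 The SEV Algorithm

Steps 0 to 2 are carried out for every power of two $B$ with $2\le B\le4n\tau_{\max}$.

**Step 0: Initialization.** Let $\chi_0(N)$ contain only the empty path, and let $\chi_0(i)$ be empty for $i\ne N$. Perform Steps 1 and 2 for the phases $r=1,\dots,\sigma^{-4}$.

**Step 1: Create Temporary Paths.** For each node $j$ and each $q\in\chi_{r-1}(j)$:

- Create $aq$ for every arc $a$ into $j$ with $\omega_a\le3L$.
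- Give every arc $a$ of the network the vector
$$s_a=\Bigl(\omega_a,\ w_a,\ \frac{\operatorname{sg}(T_aV_q-V_q)}{2L(q)}\Bigr).$$
Its entries are at most $\omega_a$ in absolute value, by (2) and Proposition 2(b, c). Apply Proposition 5 for every admissible $\nu$, and create $\pi'q$ for every listed $\pi'$ with $\omega(\pi')\le2\beta$.

**Step 2: Compare Labels.** Discard every temporary path $q$ with $L(q)>2L$. Group the others by their first node and by the integer vector $\lfloor\operatorname{sg}(U_q)/\eta\rfloor$. From each group, keep one path of least sensitivity. The kept paths that start at $i$ form $\chi_r(i)$.

**Step 3: Stop.** For each origin, consider the paths kept there over all phases and all values of $B$. If there are any, return one of least expected time in the original network.

Each phase adds weight at most $3L$ to a path. By (2), every path grouped in Step 2 therefore satisfies

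$$\|U_q\|\le6L^2\sigma^{-4}\le\sigma^{-6}.\tag{4}$$

PROPOSITION 6. *In any STV network, if $p$ is a path from $i$ to $N$ with $L(p)\le L$, then the SEV algorithm returns a path $q$ from $i$ to $N$ with $\lambda_q\le(1+\varepsilon)\lambda_p$.*

*Proof.* The case $i=N$ is trivial. Deleting cycles does not increase sensitivity, so we may take $p=a_1\cdots a_m$ with $1\le m\le n$. Consider the run with $2\lambda_p\le B<4\lambda_p$. By Proposition 1,

$$\lambda'_p\le(1+\varepsilon/8)\lambda_p\le B.$$

Let $Y_k$ be the clock reading after $k$ arcs of $p$ in the truncated network. Then $Y_0=B$ and $\mathrm EY_k\le2B$. All expectations of errors below are taken along this one trip.

*Dividing the path.* Let $\ell_k=L(a_{k+1}\cdots a_m)$. By telescoping, $\sum_kw_{a_k}\ell_k=\ell_0-1\le L$. By (1), $\mu_{a_k}(0)\le\mathrm E\mu_{a_k}[Y_{k-1}]+w_{a_k}B$. The terms $\mathrm E\mu_{a_k}[Y_{k-1}]$ sum to $\lambda'_p\le B$. Hence

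$$\omega(p)\le\sum_k\omega_{a_k}\ell_k\le3L.\tag{5}$$

Cut $p$ from the front into blocks $\pi_1,\dots,\pi_b$. If the next arc has weight above $\beta$, it forms a *heavy* block by itself. Otherwise, take the longest run of arcs with total weight at most $\beta$, a *light* block. Any two consecutive blocks together weigh more than $\beta$, so $b\le6L/\beta+1\le\sigma^{-4}$.

Let $k(j)$ be the index of the last arc of $\pi_j$, with $k(0)=0$. Let $\Omega_j$ be the sum of $\omega_{a_k}\ell_k$ over $k(j-1)<k\le k(j)$.

We construct paths $q_b,\dots,q_0$, with $q_b$ empty. The path $q_j$ starts at the node that $p$ reaches after $k(j)$ arcs and is kept in phase $b-j$. These paths will satisfy

$$L(q_j)\le e^{2\beta^2(b-j)}\ell_{k(j)}\le2\ell_{k(j)}\tag{6}$$

and, for $j\ge1$,

$$\mathrm E\,SV_{q_{j-1}}(Y_{k(j-1)})\le\mathrm E\,SV_{q_j}(Y_{k(j)})+2B\,(36\sigma\Omega_j+5\sigma^6).\tag{7}$$

The second inequality in (6) holds because $2\beta^2b\le2\sigma^2$. Suppose $q_j$ is given, and abbreviate $V=V_{q_j}$, $\ell=L(q_j)$, $\pi=\pi_j$ and $Y=Y_{k(j-1)}$.

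*Replacing the block.* We first show that Step 1 creates a path $\pi'q_j$, where $\pi'$ has the same ends as $\pi$, such that $L(\pi')\le e^{2\beta^2}L(\pi)$ and

$$\mathrm E\,ST_{\pi'}V(Y)\le\mathrm E\,ST_\pi V(Y)+2B\,(32\sigma\Omega_j+2\sigma^6).\tag{8}$$

If $\pi$ is heavy, take $\pi'=\pi$. Step 1 allows this by (5).

If $\pi$ is light, let $\rho_x=\mathrm E[Y\mathbf 1\{Y\text{ is assigned to cell }x\}]/\mathrm EY$. These numbers sum to 1. Give the first two entries of $\nu$ the value 1. Give each entry of cell $x$ the least positive multiple of $1/D$ that is at least $\rho_x/d$. The entries sum to at most $2+1+1$, so $\nu$ is admissible.

Let $\pi'$ be the path that Proposition 5 supplies for $\pi$ and $\nu$. The first coordinate gives $\omega(\pi')\le\omega(\pi)+\eta\beta\le2\beta$, so $\pi'q_j$ is created. The second coordinate and the inequality $w-w^2\le\ln(1+w)\le w$ give

$$\ln L(\pi')\le\sum_{a\in\pi}w_a+\eta\beta\le\ln L(\pi)+2\beta^2.$$

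To prove (8), put

$$g=\sum_{a\in\pi'}(T_aV-V)-\sum_{a\in\pi}(T_aV-V).$$

This function is constant on $[R,\infty)$, and $\|g\|\le3\beta\ell\le1$. Its signature is $2\ell$ times the last $D-2$ entries of $s(\pi')-s(\pi)$. By the Cauchy–Schwarz inequality and the choice of $\nu$,

$$\sum_x\rho_xM_x(g)\le\Bigl(\sum_x\rho_xM_x(g)^2\Bigr)^{1/2}\le2\ell\sqrt d\,\eta\beta\le\sigma^{19}.$$

The last step uses $2\ell\le4L\le1/\sigma$ and $\sqrt d\le1/\sigma$. Proposition 3(b) now gives

$$\mathrm E|Sg(Y)|\le(\sigma^7+2\sigma^{12})\,\mathrm EY\le2B\sigma^6.$$

By (6), $\ell\,\omega(\pi)\le2\Omega_j$. Applying Proposition 4 to both $\pi$ and $\pi'$ therefore gives

$$\|ST_{\pi'}V-ST_\pi V-Sg\|\le8\sigma\ell\,(2\omega(\pi)+\eta\beta)\le32\sigma\Omega_j+\sigma^6.$$

The last two bounds prove (8).

*Comparing labels.* We have $L(\pi'q_j)\le e^{2\beta^2(b-j+1)}\ell_{k(j-1)}\le2L$, so $\pi'q_j$ is grouped in Step 2. Let $q_{j-1}$ be the path kept from its group. Its sensitivity is no larger, which proves (6) for $j-1$.

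The function $V_{q_{j-1}}-T_{\pi'}V$ is the difference of two nonnegative labels from one group. It is constant on $[R,\infty)$ and has norm at most $\sigma^{-6}$ by (4). The entries of its signature are at most $\eta$ in absolute value. By Proposition 3(b),

$$\mathrm E\,SV_{q_{j-1}}(Y)\le\mathrm E\,ST_{\pi'}V(Y)+2B\cdot3\sigma^6.\tag{9}$$

*Moving along the block.* For $k(j-1)\le k\le k(j)$, let $f_k=T_{a_{k+1}}\cdots T_{a_{k(j)}}V$. By (2) and (6), $\operatorname{Lip}f_k\le2\ell_k$. For each arc $a_k$ of the block, $f_{k-1}=T_{a_k}f_k$ and $\mathrm E\,T_{a_k}Sf_k(Y_{k-1})=\mathrm E\,Sf_k(Y_k)$. Thus Proposition 2(d) gives

$$\mathrm E\,Sf_{k-1}(Y_{k-1})\le\mathrm E\,Sf_k(Y_k)+2B\cdot4\sigma\omega_{a_k}\ell_k.$$

Summing over the block, we obtain

$$\mathrm E\,ST_\pi V(Y)\le\mathrm E\,SV(Y_{k(j)})+2B\cdot4\sigma\Omega_j.\tag{10}$$

Inequalities (8), (9) and (10) add up to (7). This completes the construction.

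*Adding the errors.* Sum (7) over $j$ and use (5). Since $V_{q_b}$ is the identity,

$$SV_{q_0}(B)\le(1+\sigma)(B+\lambda'_p)+2B\,(108\sigma L+5\sigma^2).$$

By Proposition 2(c), $B+\lambda'_{q_0}=V_{q_0}(B)\le SV_{q_0}(B)+2\sigma LB$. Hence

$$\lambda'_{q_0}\le\lambda'_p+222\sigma LB\le\lambda'_p+\varepsilon B/16\le(1+3\varepsilon/8)\lambda_p\le B.$$

By Proposition 1, $\lambda_{q_0}\le(1+\varepsilon/8)(1+3\varepsilon/8)\lambda_p\le(1+\varepsilon)\lambda_p$. Step 3 returns a path at least as good as $q_0$. □

PROPOSITION 7. *The SEV algorithm keeps at most*

$$\Theta=K^{O((L/\varepsilon)\log^3(2L/\varepsilon))}$$

*labels per node in each phase. It handles all origins and departure times in time $\Theta\cdot|G|^{O(1)}$. The implied constants are absolute. In particular, for fixed $L$ and $\varepsilon$ it runs in polynomial time on every STV network.*

*Proof.* We have $R/B\le1+\min\{I,9\kappa/\varepsilon\}\le5K/\varepsilon$. Hence $X=O(\sigma^{-1}\log(K/\varepsilon))$, and

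$$D\log(1/\sigma)=O\bigl(\sigma^{-1}\log^3(1/\sigma)\log K\bigr).$$

Every quantity of the form $\sigma^{-O(D)}$ thus obeys the bound stated for $\Theta$.

By (4) and Proposition 2(c), Step 2 forms at most $(2\sigma^{-24}+1)^D$ groups per node. There are $\sigma^{-4}$ phases, $O(\log(n\tau_{\max}))$ values of $B$, and $I+1$ departure times. Each kept path causes at most $16^D$ applications of Proposition 5.

Every path considered has at most $n\sigma^{-4}$ arcs, and its label is computed by backward recursion over at most $I+1$ times. A signature entry is obtained by integrating a product of two piecewise polynomials with rational data. All numbers are therefore rational, and can be computed exactly in time polynomial in $|G|$, $D$ and $1/\sigma$.

The last assertion holds because $K\le2I\le2|G|$. □

## 2. A GUARANTEED LOWER BOUND ON THE LEAST EXPECTED TIME

Let $\lambda^*$ be the least expected time over all paths, for a given origin and departure time. Let $\gamma=\max_a\bigl(w_a/\min_t\mu_a(t)\bigr)$ be the largest relative rate of change in the network.

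PROPOSITION 8. *If some LET path has sensitivity at most $L$, then the path $q$ returned by the SEV algorithm satisfies*

$$\lambda_q/(1+\varepsilon)\le\lambda^*\le\lambda_q.$$

*The hypothesis holds whenever $L\ge e^{\gamma\bar\lambda}$ for some upper bound $\bar\lambda$ on $\lambda^*$.*

*Proof.* The first assertion follows from Proposition 6. For the second, every path satisfies

$$\ln L(p)\le\sum_{a\in p}w_a\le\gamma\sum_{a\in p}\min_t\mu_a(t)\le\gamma\lambda_p.\qquad\square$$

The expected time of any path can serve as $\bar\lambda$, so a valid $L$ can be computed from the data. For example, suppose no distribution changes by more than one percent of its arc's least mean per minute. Then $L=2$ is valid for every trip with $\lambda^*$ at most an hour, however many arcs the trip uses.

The ELB bound has no such guarantee, even when $L=\kappa=2$. Let a first arc take time 1 or $M+1$ with equal probability. Follow it by two parallel arcs to $N$ with times $M+x$ and $2M-x$, where $x=\min\{\max\{t-1,0\},M\}$ at entry time $t$. Both paths have sensitivity 2 and expected time $1+2M$. The ELB algorithm returns the adaptive optimum $1+3M/2$, and the ratio of the two values tends to $4/3$.

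## 3. LIMITS ON FASTER ALGORITHMS

For a constant $0<\alpha<1$, the *gap problem* is to distinguish satisfiable 3-CNF formulas with $k$ clauses from those in which every assignment falsifies at least $\alpha k$ clauses. For some $\alpha$ it is NP-hard (ARORA et al., 1998). Gap-ETH asserts that, for some $\alpha$ and some $c_0>0$, it cannot be solved in time $O(2^{c_0k})$ (DINUR, 2016; MANURANGSI and RAGHAVENDRA, 2017).

The reduction below lets chance select a clause that the planner cannot observe. This idea comes from the work of PAPADIMITRIOU and TSITSIKLIS (1987) on unobserved Markov decision processes. The additional task here is to control $L$, $\kappa$ and $\varepsilon$.

PROPOSITION 9. *Consider the problem of finding a path within a factor $1+\varepsilon$ of optimal in acyclic STV networks in which every path has sensitivity at most $L$.*

(a) *Unless P = NP, it cannot be solved in time polynomial in $|G|$ and $1/\varepsilon$, even for $L=7$ and $\kappa\le3$. Nor can it be solved in time polynomial in $|G|$ and $L$, even for $\kappa\le3$ and a certain constant $\varepsilon$.*

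(b) *Under Gap-ETH, for every $C\ge1$ there is $c>0$ such that it cannot be solved in time $O\bigl((2\kappa)^{cL/\varepsilon}|G|^C\bigr)$. This remains true when any two of $\kappa$, $L$ and $1/\varepsilon$ are bounded by suitable constants, which may depend on $C$.*

*Proof.* Take a formula with $k$ clauses, and positive integers $g\le3k$ and $k_0\le k$. Put $J=\lceil k/k_0\rceil$ and $M=10gk_0$, and take a positive integer $\theta\le M$. Split the variables into $g$ groups of size at most $\lceil3k/g\rceil$.

Give each clause $j$ its own pair $(s,r)$ with $0\le s<J$ and $0\le r<k_0$. Its *unit* is $u_j=2^s$. Its *window* is $[t_j,t_j+10gu_j]$, where $t_j=10gu_j(k_0+r)$. The windows have disjoint interiors and lie in $[M,2^JM]$. Set $I=2^JM$.

The network consists of an initial arc, $g$ layers and a final arc, in series.

- The initial arc is time-invariant. For each clause $j$, it takes time $t_j+3gu_j$ with probability $1/(ku_j)$. With the remaining probability it takes time 1.
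- Each layer belongs to one group of variables and has a two-arc route for each assignment of that group. Both arcs take time 1, with one exception. If the first is entered at a time $t$ in the window of a clause $j$ that the assignment satisfies, it takes an extra $u_j$ with probability $\phi((t-t_j)/(gu_j))$. Here $\phi$ is piecewise linear through $(0,0)$, $(3,1)$, $(7,1)$ and $(10,0)$.
- Let $t_j^*=t_j+3gu_j+2g$. The final arc takes time $M+u_j\psi((t-t_j^*)/u_j)$ in the window of clause $j$, and time $M$ outside the windows. Here $\psi$ is piecewise linear through $(-1,0)$, $(0,\theta+3)$, $(1,2)$ and $(3,0)$, and is zero elsewhere. Its slopes are integers, so these times are integers.

Every extra delay vanishes at the ends of its window. The first arc of a route therefore has slope at most $1/(3g)$, and the final arc has slope at most $\theta+3$. Every path has sensitivity at most $e^{1/3}(\theta+4)\le7\theta$. Also,

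$$\kappa\le1+2^J,\qquad|G|\le2^{3k/g+J}k^{O(1)}.$$

A path from the origin to $N$ is a truth assignment. Suppose the initial arc selects clause $j$, and let $x\le3$ be the number of groups whose assignments satisfy that clause. The vehicle enters every layer at a time when $\phi=1$, so it reaches the final arc at $t_j^*+xu_j$. It arrives at $N$ at time $t_j^*+3u_j+M$ if $x\ge1$, and $\theta u_j$ later if $x=0$. If the initial arc takes time 1, the vehicle enters no arc within a window and arrives at $1+2g+M$.

The expected time is thus $A+\theta F$, where $F$ is the fraction of clauses falsified and $A$ is the same for all paths. Since $t_j^*+3u_j\le2Mu_j$, we have $A\le3M+1+2g\le4M$. Set

$$L=7\theta,\qquad\varepsilon=\alpha\theta/(5M),\qquad\text{so that}\quad L/\varepsilon=350gk_0/\alpha.$$

If the formula is satisfiable, any path within a factor $1+\varepsilon$ of optimal has $F\le\varepsilon A/\theta<\alpha$. Finding such a path therefore solves the gap problem.

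For (a), take $g=3k$ and $k_0=k$. Then $J=1$, $\kappa\le3$, and the network has polynomial size. The choices $\theta=1$ and $\theta=M$ give the two assertions.

For (b), take $g=\lceil15C/c_0\rceil$ and $c=c_0\alpha/(6300g)$, and let $g\le k_0\le k$. Then $J\le2k/k_0\le2k/g$ and $2\kappa\le8^J$. Hence

$$(2\kappa)^{cL/\varepsilon}|G|^C\le2^{2100cgk/\alpha+5Ck/g}\,k^{O(1)}\le2^{2c_0k/3}\,k^{O(1)}.$$

The network can be built within the same bound, so such an algorithm would contradict Gap-ETH. Finally, with $(k_0,\theta)$ equal to $(k,1)$, $(k,M)$ or $(g,1)$, the only unbounded parameter is $1/\varepsilon$, $L$ or $\kappa$, respectively. □

Since $K\le2\kappa$, part (b) shows that under Gap-ETH the exponent in Proposition 7 is optimal up to the factor $\log^3(2L/\varepsilon)$.

## 4. CONCLUSIONS AND DISCUSSION

When some optimal path has bounded sensitivity, the a priori LET problem has a polynomial-time approximation scheme, which also certifies a matching lower bound. No FIFO condition, acyclicity or parametric form of the distributions is needed. Unless P = NP, the polynomial bound cannot be extended to exact solutions or to unrestricted sensitivity.

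The result concerns worst-case complexity. The constants were chosen to shorten the proofs and are far too large for direct use, and no numerical tests are reported. Sensitivity also charges each arc for its steepest moment, even if the vehicle is unlikely to be there then. It can therefore be large when many arcs change abruptly at one instant. Whether a measure local in time would suffice is left open, as is the removal of the logarithmic factor.

## APPENDIX: PROOF OF PROPOSITION 3

Let $\zeta$ be the density of $Z$, and put $\Gamma=2(d+2)/\sigma$. As a shifted convolution of $d+2$ uniform densities, $\zeta$ has $d$ continuous derivatives, and its support lies in $[1,2]$. The derivative of each uniform density is a signed measure of total variation $\Gamma$. Hence $\int|\zeta^{(k)}|\le\Gamma^k$ for $k\le d$.

Let $\varphi$ be continuously differentiable with support in $[1,2]$. The substitution $u=yz$ shows that

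$$\frac{\mathrm d}{\mathrm dy}\int f(yz)\varphi(z)\,\mathrm dz=-\frac1y\int f(yz)\,(z\varphi(z))'\,\mathrm dz.$$

The functions $\varphi_k=(z^k\zeta)^{(k)}$ satisfy $\varphi_{k+1}=k\varphi_k+(z\varphi_k)'$. By induction,

$$(Sf)^{(k)}(y)=(-y)^{-k}\int f(yz)\varphi_k(z)\,\mathrm dz\qquad(k\le d).$$

Leibniz's rule gives $\int|\varphi_k|\le\sum_i\binom ki k^i(2\Gamma)^{k-i}=(k+2\Gamma)^k\le(3\Gamma)^k$. Therefore

$$|(Sf)^{(k)}(y)|\le2y\|f\|\,(3\Gamma/y)^k.\tag{11}$$

For $k=1$, this gives $\operatorname{Lip}(Sf)\le6\Gamma\|f\|$. Part (a) follows because $24(d+2)\sigma\le1$.

For (b), note that $Sf(y)=Sf(R)$ when $y\ge R$. We may therefore assume that $y$ lies in cell $x$, which we write as $[y_0,(1+h)y_0]$. Let $Q$ be the polynomial of degree below $d$ that agrees with $Sf$ at the cell's sample points. The Lagrange remainder formula, (11), and the bounds $d!\ge(d/e)^d$ and $\Gamma\le3d/\sigma$ give

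$$|Sf(y)-Q(y)|\le2y_0\|f\|\frac{(3\Gamma h)^d}{d!}\le2y_0\|f\|\Bigl(\frac{9e}{50}\Bigr)^d\le2\sigma^{12}y\|f\|.$$

To bound $Q$, rescale the sample points to $0,\dots,d-1$. From a point of $[k,k+1]$, where $0\le k\le d-2$, the product of the distances to any $d-1$ of them is at most $(k+1)!\,(d-1-k)!\le(d-1)!$. The $i$th Lagrange basis polynomial is thus at most $\binom{d-1}{i}$ in absolute value, and these bounds sum to $2^{d-1}$.

At the sample points, $|Sf|\le2y_0M_x(f)$. Hence $|Q(y)|\le2^dy_0M_x(f)\le\sigma^{-12}yM_x(f)$, which proves (b). □
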